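# Vertex Expansion Analysis for Recomputation in Fast Rectangular Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recomputing intermediate values does not reduce the asymptotic communication cost of Strassen's algorithm. We show that it does for recursive rectangular algorithms whose output is larger than both inputs: it improves on the standard recursion by a power of the fast memory size $M$. The rate of exchange is set by a vertex expansion exponent $\eta$ of the base-case decoding graph. If $\eta<1$, performing $R$ times as many multiplications is worth at most a factor $O(R^{1/(1-\eta)})$ in fast memory, and this exponent is sharp for every such algorithm. For dense base cases we find the optimal cost under unlimited recomputation, and the best costs that one order of evaluation can attain at all memory sizes together. The Hopcroft–Kerr $\langle3,2,3\rangle$ algorithm gains a polynomial factor from recomputation and has no optimal cache-oblivious order, while its $\langle3,3,2\rangle$ and $\langle2,3,3\rangle$ variants gain nothing asymptotically.

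## 1 Introduction

Moving a word between levels of memory is usually far more expensive than an arithmetic operation. It can therefore pay to discard a value and compute it again later. Lower bounds that assume each value is computed once leave this possibility open.

Hong and Kung [9] allowed recomputation in their bound for classical matrix multiplication. For Strassen's algorithm, the first tight bound was proved without recomputation, by edge expansion of the computational directed acyclic graph (CDAG) [2]. Path routing extended it to further recursive algorithms [16, 17]. Bilardi and De Stefani [3] then showed that recomputation does not help Strassen's algorithm. Nissim and Schwartz [13] and De Stefani [7] reached the same conclusion for other fast and hybrid square algorithms.

Ballard, Demmel, Holtz, Lipshitz and Schwartz [1] carried the edge expansion method over to rectangular algorithms, again without recomputation. Their matching algorithm recurses until all three matrices fit in fast memory. In the square case the three start to fit at the same moment, but in the rectangular case the inputs may fit long before the output does. We ask whether the output has to fit, and how much arithmetic it costs to proceed when it does not.

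### 1.1 Expansion and recomputation

Recomputation is known to save communication on some CDAGs [14]. Bilardi and Peserico [4] constructed CDAGs with no schedule that is efficient on all memory hierarchies, whereas the classical and Strassen algorithms have optimal cache-oblivious schedules [8]. To our knowledge, neither phenomenon has been shown for a fast matrix multiplication algorithm.

Several of our tools have precedents. Producing the outputs of a recursive circuit in batches is used for the FFT [15] and for Yates's algorithm [6]. The partition into segments comes from [9], and the focus on outputs of subproblems of one chosen size from [3]. Our one-level inequalities are close in spirit to the tensorization of rank expansion by Ju, Zhang and Solomonik [12]. The main new step is a vertex expansion bound that survives the removal of the vertices a segment loads.

### 1.2 Fast rectangular matrix multiplication

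A base case $\langle m,n,p\rangle=q$ multiplies an $m\times n$ matrix by an $n\times p$ matrix with $q$ multiplications. Applying it recursively $t$ times gives a CDAG $H_t$ with $q^t$ multiplication vertices, which we call *products*. We assume $m,n,p\ge2$ and $q>\max\{mn,np,mp\}$, and put
$$N=mp,\qquad N'=\max\{mn,np\},\qquad \gamma=\log_Nq,\qquad \gamma'=\log_{N'}q .$$
The base case is *output-heavy* if $N>N'$, that is, if $n<\min\{m,p\}$. The standard recursion then moves $\Theta(q^t/M^{\gamma-1})$ words for $M\le N^t$. If the decoding graph is connected, this is optimal without recomputation [1, Theorem 1].

### 1.3 Communication model

We use the red-blue pebble game [9]. A *schedule* loads, stores, discards and evaluates vertices. It may evaluate a vertex any number of times, provided that the predecessors are in fast memory. Inputs start in slow memory and outputs must end there. Fast memory holds $M\ge M_0$ words, where $M_0$ is a sufficiently large constant. The communication cost $W$ counts loads and stores, so it is at least the size of the largest matrix.

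An *order* $\mathcal O$ is the sequence of evaluations of a schedule, including repetitions. Let $W_{\mathcal O}(M)$ be the least cost of carrying out $\mathcal O$ with $M$ words, and let $\mathrm{opt}(M)=\min_{\mathcal O}W_{\mathcal O}(M)$. A cache-oblivious algorithm uses one order for all $M$.

Implied constants depend only on the base case, and on $\varepsilon$ where it appears.

### 1.4 The communication costs of rectangular multiplication with recomputation

For a set $Y$ of outputs of the base-case decoding graph, let $\Gamma(Y)$ be the set of its $q$ inputs that have a path to $Y$. Define
$$\eta=\max_{0<|Y|<N}\ \frac{\log\big(q/|\Gamma(Y)|\big)}{\log\big(N/|Y|\big)} .$$
Thus $\eta<1$ means that every nonempty proper set of outputs depends on more than its proportional share of the products.

**Theorem 1.**

(a) *If $\eta<1$, every schedule that performs $Rq^t$ multiplications has*
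$$W=\Omega\left(\frac{q^t}{\big(R^{1/(1-\eta)}M\big)^{\gamma-1}}\right).$$

(b) *Let the base case be output-heavy, with any $\eta$, and let $\varepsilon>0$. There is $\theta>0$ such that, whenever $1\le\Lambda\le M^\theta$ and $\Lambda M\le N^t$, some schedule performs $O\big((1+\Lambda^{1-\eta+\varepsilon})q^t\big)$ operations and has*
$$W=O\left(\frac{q^t}{(\Lambda M)^{\gamma-1}}\right).$$

So the exponent $1/(1-\eta)$ cannot be lowered for any output-heavy base case with $\eta<1$. For output-heavy base cases with $\eta\ge1$ no finite exponent works, and if $\eta>1$ a polynomial saving needs only $O(q^t)$ operations. For the Hopcroft–Kerr $\langle3,2,3\rangle$ algorithm, $1/(1-\eta)\approx16.6$.

Call a base case *dense* if, in each of its two encoding graphs and in its decoding graph, every output depends on every input. A generic change of bases makes a base case dense without changing $q$ (Section 2.2). Put
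$$F(R,M)=\frac{R\,q^t}{M^{\gamma'-1}}+\frac{q^t}{(RM)^{\gamma-1}} .$$

**Theorem 2.** *Let the base case be output-heavy, and let $M$ range over $[M_0,N'^t]$.*

(a) *For each $R\in[1,N^t]$, some order with $O(Rq^t)$ operations has $W_{\mathcal O}(M)=O(F(R,M))$ for all $M$. In particular,*
$$\mathrm{opt}(M)=O\left(\frac{q^t}{M^{\log_{N'}(q/N)}}\right).$$

(b) *If the base case is dense, then for every order there is $R\in[1,N^t]$ such that $W_{\mathcal O}(M)=\Omega(F(R,M))$ for all $M$. In particular, the bound on $\mathrm{opt}(M)$ is tight.*

The exponent $\log_{N'}(q/N)$ exceeds $\gamma-1=\log_N(q/N)$. The best $R$ depends on $M$, which has the following consequence.

**Corollary 3.** *Let the base case be output-heavy with $\eta<1$. Suppose that in one of its encoding graphs no two outputs depend on one and the same input alone. Put*
$$\delta=\frac{(\gamma'/\gamma-1)(\gamma-1)}{1+(\gamma-1)/(1-\eta)}>0 .$$
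*For $M\le N'^t$, every order is suboptimal by a factor $\Omega(M^\delta)$ at one of the memory sizes $M_0$ and $M$. For a dense base case and $M_1\le M_2\le N'^t$, the best factor attainable at both $M_1$ and $M_2$ is $\Theta((M_2/M_1)^\delta)$.*

A large input behaves differently from a large output. Section 2.2 defines *spread* encoding graphs. They include all dense ones and the largest encoding graphs of the Hopcroft–Kerr $\langle3,3,2\rangle$ and $\langle2,3,3\rangle$ algorithms.

**Theorem 4.** *If a base-case encoding graph with $E$ inputs is spread, then every schedule, with any amount of recomputation, has $W=\Omega\big(q^t/M^{\log_Eq-1}\big)$.*

The standard recursion attains this bound when $E=\max\{mn,np,mp\}$ and $M\le E^t$. Hence recomputation helps a dense base case if and only if it is output-heavy. Also, the duality of Hopcroft and Musinski [11], which permutes $m,n,p$ and preserves $q$, does not preserve the optimal communication exponent.

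### 1.5 Paper organization

Section 2 describes the graphs and the matching algorithm. Section 3 adapts the partition argument to recomputation. Section 4 contains the expansion analysis and the remaining proofs. Section 5 treats the algorithms of Hopcroft and Kerr and of Bini et al., and Section 6 discusses limitations. Appendix A verifies the constants for the examples.

## 2 Preliminaries

### 2.1 The computational graph

The three base graphs are fixed DAGs of in-degree at most two, without isolated vertices. Their inputs are their sources and their outputs are their sinks. A value that is only passed along gets a copy vertex, as in the relaxed graph of [1]. This does not affect our bounds. A schedule for the graph without copies can keep the earliest copy of each value and regenerate later ones on demand, using $O(1)$ extra words and no extra communication or multiplications.

A *level-$\ell$ subproblem* is a string $s=x_t\cdots x_{\ell+1}$ over $[q]$. Its children are the strings $sx$ with $x\in[q]$. Its outputs are the vertices $(s;c_\ell\cdots c_1)$ with $c_i\in[N]$.

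For each $u\in[N]^{\ell-1}$, a copy of the base decoding graph leads from the vertices $(sx;u)$, $x\in[q]$, to the vertices $(s;cu)$, $c\in[N]$. We call this copy a decoding *gadget* of $s$.

Likewise, for an encoding graph with $E$ inputs, $s$ has $E^\ell$ *operands*. For each $u\in[E]^{\ell-1}$, an encoding gadget leads from the operands $(s;au)$, $a\in[E]$, to the operands $(sx;u)$, $x\in[q]$. The output of a level-0 subproblem is the product of its two operands. Every vertex lies in at most two gadgets.

### 2.2 Vertex expansion

By the definition of $\eta$, every nonempty set $Y$ of outputs of the base decoding graph satisfies
$$|\Gamma(Y)|/q\ \ge\ (|Y|/N)^\eta. \tag{1}$$

For a base encoding graph with $E$ inputs, write $a\to x$ if input $a$ has a path to output $x$. For a set $Y$ of inputs, let $\Delta(Y)$ be the set of outputs that depend only on inputs in $Y$. A real number $\beta$ is *admissible* if
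$$|\Delta(Y)|\le|Y|^\beta\quad\text{for all }Y .$$
Taking $Y=[E]$ shows that $\beta>1$. An admissible $\beta$ exists exactly when no two outputs depend on one and the same input alone. This is essentially the condition of no multiply-copied inputs in [1].

The encoding graph is *spread* if there are an admissible $\beta$ and a probability distribution $P$ on $[q]$, of Shannon entropy greater than $\log E$, such that
$$P(\Delta(Y))\le(|Y|/E)^\beta\quad\text{for all }Y. \tag{2}$$

For a dense base case, $\eta=0$ and $\Delta(Y)=\emptyset$ for every proper subset $Y$. Its encoding graphs are therefore spread, with $\beta=\log_Eq$ and $P$ uniform.

To obtain a dense base case over an infinite field, compute $AB$ as $S\big((S^{-1}AT)(T^{-1}BU)\big)U^{-1}$. We may assume that each product has three nonzero coefficient matrices. Each entry of a transformed coefficient matrix is then a nonzero rational function of $S,T,U$, so all entries are nonzero for a generic choice.

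### 2.3 Matching sequential algorithm

The following pruned recursion $\mathrm{Eval}(s,Z)$ computes a nonempty set $Z\subseteq[N]^\ell$ of outputs of a level-$\ell$ subproblem $s$ from its operands. At level 0 it multiplies. At higher levels it takes three steps.

1. Evaluate all encoding gadgets of $s$.
2. For each $x\in[q]$, let $Z_x=\{u: cu\in Z\text{ for some }c\text{ with }x\in\Gamma(\{c\})\}$. If $Z_x\ne\emptyset$, call $\mathrm{Eval}(sx,Z_x)$.
3. In the decoding gadgets of $s$, evaluate the vertices needed for $Z$.

Apart from its recursive calls, a call uses $O(N'^\ell+|Z|)$ operations and words. Also $|Z_x|\le\min\{|Z|,N^{\ell-1}\}$.

**Proof of Theorem 2(a).** We may assume $R=N^r$ for an integer $r$. The order makes one pass for each $u\in[N]^r$, calling $\mathrm{Eval}$ at the root on the outputs whose last $r$ letters are $u$. A pass takes $O(q^t)$ operations. It requests at most $\max\{1,N^{\ell-r}\}$ outputs from each level-$\ell$ subproblem. So a level-$\ell$ call, with its descendants, runs in $C(N'^\ell+N^{\ell-r})$ words for a constant $C\ge1$.

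Let $k$ be the largest level at which this is at most $M$. Then $k<t$. A level-$k$ call costs $O(M)$ transfers. A call at level $\ell>k$ costs $O(N'^\ell+N^{\ell-r})$ transfers of its own, working one gadget at a time. Summing the geometric series gives $W=O(Rq^{t-k}M)$. By maximality, $N'^k=\Omega(M)$ or $N^k=\Omega(RM)$. Hence $q^k=\Omega(\min\{M^{\gamma'},(RM)^\gamma\})$, and $W=O(F(R,M))$.

Finally, put $R^*(M)=M^{\gamma'/\gamma-1}$, which lies in $[1,N^t]$. Then
$$F(R,M)=\frac{q^t}{M^{\log_{N'}(q/N)}}\left(\frac{R}{R^*(M)}+\Big(\frac{R^*(M)}{R}\Big)^{\gamma-1}\right), \tag{3}$$
and we take $R=R^*(M)$. ∎

## 3 Communication Cost and Recomputation

### 3.1 The partition argument

Cut a schedule after every $M$-th transfer. There are at most $W/M$ cuts, and we call the pieces *segments*. For a segment $\sigma$, define two sets:

- $\mathrm{In}_\sigma$ contains the vertices in fast memory at its start and those loaded during it.
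- $\mathrm{Out}_\sigma$ contains the vertices stored during it and those in fast memory at its end.

Each set has at most $2M$ elements, and $\sum_\sigma|\mathrm{In}_\sigma|\le2W$.

Let $\pi_\sigma$ be the number of distinct products evaluated in $\sigma$, and put
$$R_M=q^{-t}\sum_\sigma\pi_\sigma .$$
If the schedule performs $Rq^t$ multiplications, then $1\le R_M\le R$.

A vertex is *present* in $\sigma$ if it lies in $\mathrm{In}_\sigma$ or is evaluated in $\sigma$. A gadget is *touched* if it meets $\mathrm{In}_\sigma$. The predecessors of an evaluated vertex are present, which gives the following.

**Fact 5.** *At most $2|\mathrm{In}_\sigma|$ gadgets are touched. If a vertex of an untouched gadget is present, then it and all its ancestors in that gadget are evaluated in $\sigma$.*

### 3.2 Assigning outputs to segments

A segment may evaluate far more than $M$ outputs of one subproblem. Only $2M$ of them need to be charged to it.

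**Lemma 6.** *Fix $K\le t$. Each output of each level-$K$ subproblem can be assigned to a segment that evaluates it, so that no segment receives more than $2M$ outputs of any one subproblem.*

**Proof.** For such an output $v$, fix a path $v=v_0,\dots,v_h$ to an output of $H_t$. Since $v_h$ is stored, there is a least $i$ such that $v_i$ lies in some set $\mathrm{Out}_\sigma$. Assign $v$ to the first such $\sigma$.

The first appearance of $v_i$ in fast memory during $\sigma$ is neither inherited nor a load, since either would put $v_i$ in an earlier Out set. So $v_i$ is evaluated in $\sigma$. The vertices $v_0,\dots,v_{i-1}$ lie in no Out set and are not inputs of $H_t$, so they lie in no In set. Going backwards along the path, all of them are evaluated in $\sigma$.

A path from $(s;u)$ passes only through gadgets whose index string ends in $u$. Paths from distinct outputs of $s$ are therefore disjoint. Those assigned to $\sigma$ give distinct elements of $\mathrm{Out}_\sigma$. ∎

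## 4 Expansion Properties of Fast Rectangular Algorithms

### 4.1 The decoding graph

We first turn (1) into an inequality that can be iterated over levels.

**Lemma 7.** *Let $\eta<1$, and let $g:[0,1]\to[0,\infty)$ be continuous and nondecreasing, with $g(0)=0$. If $\eta>0$, assume also that on $(0,1]$ the derivative $g'$ is continuous and nonincreasing, and that $v^{1-\eta}g'(v)$ is nondecreasing. Then for all $z_1,\dots,z_N\in[0,1]$,*
$$\frac1q\sum_{x\in[q]}g\Big(\max_{c:\,x\in\Gamma(\{c\})}z_c\Big)\ \ge\ g\Big(\frac1N\sum_cz_c\Big).$$

**Proof.** If $\eta=0$, every maximum is taken over all $c$, and the claim is clear. Otherwise let $Y_v=\{c:z_c>v\}$, $\varphi(v)=|Y_v|/N$ and $I(v)=\int_0^v\varphi$. Since $\varphi$ is nonincreasing, $I(v)\ge v\varphi(v)$. By (1), the left side equals
$$\int_0^1\frac{|\Gamma(Y_v)|}{q}\,g'(v)\,dv\ \ge\ \int_0^1\varphi(v)^\eta g'(v)\,dv .$$
Where $\varphi=\varphi(v)>0$, the two monotonicity assumptions give
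$$\varphi^\eta g'(v)\ \ge\ \varphi\,g'(v\varphi)\ \ge\ \varphi\,g'(I(v)).$$
The last expression is the derivative of $g(I(v))$ almost everywhere. So the integral is at least $g(I(1))$, which is the right side. ∎

The choice $g(v)=v^\eta$ shows that (1) passes to tensor powers. It does not handle loaded vertices, because its slope at zero is infinite. We therefore make $g$ linear up to the size of fast memory.

**Lemma 8.** *Let $\eta<1$, $K\le t$ and $N^K\ge2M$. If $W\le q^{t-K}N^K/(8N)$, then $R_M=\Omega\big((N^K/M)^{1-\eta}\big)$.*

**Proof.** Put $v_0=2M/N^K$ and $\tau=v_0^{\eta-1}$. If $\eta=0$, let $g(v)=\min\{v/v_0,1\}$. Otherwise let $g(0)=0$ and $g'(v)=\max\{v,v_0\}^{\eta-1}$, so that $g(1)\le1/\eta$. In both cases Lemma 7 applies, $g$ is $\tau$-Lipschitz, $g(v)=\tau v$ on $[0,v_0]$, and $g(1)=O(1)$.

Fix a segment $\sigma$. Let $z(s)$ be the number of distinct outputs of $s$ evaluated in $\sigma$, and define
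$$\Phi_\ell=q^\ell\sum_{s\text{ at level }\ell}g\big(z(s)/N^\ell\big).$$

Consider $s$ at a level $1\le\ell\le K$, and let $d(s)$ be its number of touched decoding gadgets. Let $z_c$ count the outputs $(s;cu)$ that are evaluated in $\sigma$ and whose gadget in $s$ is untouched. Then $\sum_cz_c\ge z(s)-Nd(s)$. By Fact 5, $z(sx)\ge z_c$ whenever $x\in\Gamma(\{c\})$. Lemma 7 and the Lipschitz bound give
$$q^{\ell-1}\sum_xg\Big(\frac{z(sx)}{N^{\ell-1}}\Big)\ \ge\ q^\ell g\Big(\frac{z(s)}{N^\ell}\Big)-\tau\Big(\frac qN\Big)^{\ell}Nd(s).$$
Sum over $s$ and $\ell$. Since $q>N$ and at most $2|\mathrm{In}_\sigma|$ gadgets are touched,
$$g(1)\,\pi_\sigma=\Phi_0\ \ge\ \Phi_K-2N\tau(q/N)^K|\mathrm{In}_\sigma| .$$

Let $n_\sigma$ be the number of outputs that Lemma 6 assigns to $\sigma$. Each subproblem contributes at most $2M$ of them, which is within the linear range of $g$. Hence $\Phi_K\ge\tau(q/N)^Kn_\sigma$. Summing over segments,
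$$g(1)R_Mq^t\ \ge\ \tau(q/N)^K\big(q^{t-K}N^K-4NW\big)\ \ge\ \tau q^t/2 .\qquad∎$$

**Proof of Theorem 1(a).** We prove the stronger bound
$$W=\Omega\left(q^t\big/\big(R_M^{1/(1-\eta)}M\big)^{\gamma-1}\right). \tag{4}$$
Let $K$ be least with $N^K\ge CR_M^{1/(1-\eta)}M$. Take the constant $C\ge2$ large enough that the conclusion of Lemma 8 fails. If $K\le t$, then $W>q^{t-K}N^K/(8N)$, which is (4). If $K>t$, the right side of (4) is $O(N^t)$, and $W\ge N^t$. ∎

### 4.2 Batches that match the lower bound

**Proof of Theorem 1(b).** We may assume that $M$ exceeds a large constant, since otherwise $\Lambda$ is bounded and the standard recursion suffices. Let $Y$ attain the maximum in the definition of $\eta$, and put $\alpha=|Y|/N$. Then $|\Gamma(Y)|/q=\alpha^\eta$.

Put $K=\lfloor\log_N(\Lambda M)\rfloor\le t$. For a small constant $c_1\in(0,1)$, let $j$ be the least nonnegative integer with $(1+j)\alpha^j\le c_1/\Lambda$. Then
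$$1\le j=O(\log2\Lambda),\qquad \Lambda\le\alpha^{-j}=O(\Lambda\log2\Lambda).$$
Fix a constant $\xi\in(0,1/2)$ with $(1-2\xi)^{-j}=O(\Lambda^{\varepsilon/2})$. By taking $\theta$ small and $M$ large, we make $j/K$ smaller than any prescribed constant. Since $N'<N$, we can also ensure $N'^K\le c_1M$.

*The batches.* Let $L=\lfloor K/2\rfloor$. For a set $J$ of $j$ among the top $L$ positions $K-L+1,\dots,K$, let
$$B_J=\{c_K\cdots c_1\in[N]^K: c_i\in Y\text{ for all }i\in J\}.$$
Thus $|B_J|=\alpha^jN^K$.

Call a string *typical* if at least $(1-\xi)\alpha L$ of its top $L$ letters lie in $Y$. By Chernoff's bound, the fraction of atypical strings is at most $e^{-\xi^2\alpha L/2}\le\alpha^j$. Since $j\le\xi\alpha L$, a uniformly random $B_J$ contains a given typical string with probability at least $p_0=((1-2\xi)\alpha)^j$.

Choose $T=\lceil p_0^{-1}j\ln(1/\alpha)\rceil$ sets $J$ independently. Each typical string is missed with probability at most $\alpha^j$. So some choice leaves at most $b=2\alpha^jN^K$ strings uncovered in all. We obtain a partition of $[N]^K$ into at most $T$ batches, each contained in some $B_J$, and one remainder batch. Every batch has size at most $b$.

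*The schedule.* Use the standard recursion above level $K$. For each level-$K$ subproblem, load its operands once. Then call $\mathrm{Eval}$ on each batch in turn and store the results. The space needed is
$$O\Big(N'^K+\sum_{\ell\le K}\min\{b,N^\ell\}\Big)=O\big(N'^K+(1+j)b\big)=O(c_1M),$$
which is at most $M$ for small $c_1$. Hence
$$W=O\Big(\sum_{\ell\ge K}q^{t-\ell}N^\ell\Big)=O\big(q^t/(\Lambda M)^{\gamma-1}\big).$$

*The arithmetic.* A batch inside $B_J$ visits a level-$\ell$ subproblem only if $x_i\in\Gamma(Y)$ for all $i\in J$ with $i>\ell$. At a level $\ell\le K-L$ it therefore visits at most $\alpha^{\eta j}q^{K-\ell}$ subproblems, at cost $O(N^\ell)$ each. The higher levels cost $O(q^K(N/q)^{K/2})$, which is $O(\alpha^{\eta j}q^K)$ because $j/K$ is small. The remainder batch costs $O(q^K)$, and all levels above $K$ together cost $O(q^t)$.

The total is $O\big((1+T\alpha^{\eta j})q^t\big)$, and
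$$T\alpha^{\eta j}=O\big(j(1-2\xi)^{-j}\alpha^{-(1-\eta)j}\big)=O(\Lambda^{1-\eta+\varepsilon}).\qquad∎$$

### 4.3 The encoding graphs

Fix an encoding graph with $E$ inputs and an admissible $\beta$.

**Lemma 9.** *If nonnegative weights $P(x)$ satisfy (2), then for all $y_1,\dots,y_E\ge0$,*
$$\sum_xP(x)\Big(\min_{a\to x}y_a\Big)^\beta\le\Big(\frac1E\sum_ay_a\Big)^\beta .$$

**Proof.** Let $Y_v=\{a:y_a>v\}$, $\varphi(v)=|Y_v|/E$ and $I(v)=\int_0^v\varphi\ge v\varphi(v)$. The left side equals
$$\int_0^\infty P(\Delta(Y_v))\,\beta v^{\beta-1}dv\ \le\ \int_0^\infty\beta(v\varphi)^{\beta-1}\varphi\,dv\ \le\ \int_0^\infty\beta I^{\beta-1}I'\,dv=I(\infty)^\beta .\qquad∎$$

Fix a segment $\sigma$. Let $y(s)$ be the number of operands of $s$ in this encoding that are present. Let $y_a(s)$ count those whose first letter is $a$, and let $d(s)$ now count the touched gadgets of $s$ in this encoding. Fact 5 gives
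$$y(sx)\le\min_{a\to x}y_a(s)+d(s). \tag{5}$$

**Lemma 10.** *At every level, $\sum_sy(s)^\beta=O(M^\beta)$. In particular, $\pi_\sigma=O(M^\beta)$.*

**Proof.** Let $\nu_\ell=\big(\sum_sy(s)^\beta\big)^{1/\beta}$, summed over level $\ell$. Inputs of $H_t$ cannot be evaluated, so $\nu_t\le2M$. The constant weights $E^{-\beta}$ satisfy (2). By (5), Lemma 9 and Minkowski's inequality,
$$\nu_{\ell-1}\le\nu_\ell+q\sum_{s\text{ at level }\ell}d(s).$$
At most $4M$ gadgets are touched, so $\nu_\ell\le(4q+2)M$ for all $\ell$. An evaluated product has its operands present, so $\pi_\sigma\le\nu_0^\beta$. ∎

**Proof of Theorem 4.** If $M>E^t$, the claim follows from $W\ge E^t$. Otherwise let $K\le t$ be least with $E^K\ge M$. Give a subproblem $s$ at level $\ell\le K$ the weight $w(s)=\prod_{\ell<i\le K}P(x_i)$. Call $s$ *light* if $w(s')\le DE^{\ell'-K}$ whenever $s'$ is $s$ or an ancestor of $s$, at a level $\ell'\le K$.

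For $x$ drawn from $P$, the mean of $\log(E\,P(x))$ is negative, by the entropy assumption. A random walk with these increments is almost surely bounded above. So for a suitable constant $D\ge1$, the light level-0 subproblems have total weight at least $q^{t-K}/2$.

For a segment $\sigma$, put
$$\Psi_\ell=\sum_{s\text{ light, at level }\ell}w(s)\big(y(s)/E^\ell\big)^\beta .$$
Lemma 10 gives $\Psi_K=O(1)$. The function $v^\beta$ is $\beta$-Lipschitz on $[0,1]$. By (5) and Lemma 9, the children of a light $s$ at level $\ell$ therefore contribute to $\Psi_{\ell-1}$ at most
$$w(s)\Big(\frac{y(s)}{E^\ell}\Big)^\beta+\frac{\beta\,w(s)d(s)}{E^{\ell-1}}\ \le\ w(s)\Big(\frac{y(s)}{E^\ell}\Big)^\beta+\beta DE^{1-K}d(s).$$
Children of other subproblems are not light. Since $\sum d(s)\le4M\le4E^K$, we get $\Psi_0=O(1)$.

Thus each segment evaluates light products of total weight $O(1)$, and there are $\Omega(q^{t-K})$ segments. There are also at most $W/M+1\le2W/M$ segments. Hence $W=\Omega(Mq^{t-K})$, as claimed. ∎

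### 4.4 Several memory sizes

Recomputation that serves a large memory is paid for at every smaller one. In this subsection $R_M$ refers to an optimal schedule for the order $\mathcal O$ with $M$ words.

**Lemma 11.** *Let $\beta$ be admissible for one of the encoding graphs. If $M'\le M\le N^t$, then $W_{\mathcal O}(M')=\Omega\big(R_Mq^t/M'^{\beta-1}\big)$.*

**Proof.** Put $W'=W_{\mathcal O}(M')$. Then $W'\ge W_{\mathcal O}(M)$ and $W'\ge M'$. The cuts of optimal schedules for the two memory sizes together divide $\mathcal O$ into at most $3W'/M'$ pieces. Each piece lies in one segment of the schedule with $M'$ words, so it evaluates $O(M'^\beta)$ distinct products by Lemma 10. Each segment of the other schedule is a union of pieces. Hence $R_Mq^t=O(W'M'^{\beta-1})$. ∎

**Proof of Theorem 2(b).** Here $\eta=0$, and $\beta=\gamma'$ is admissible for the larger encoding graph. Define $\rho(M)$ by
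$$W_{\mathcal O}(M)=q^t/(\rho(M)M)^{\gamma-1},$$
and let $R=\max\{1,\max_M\rho(M)\}$. Since $W_{\mathcal O}(M)\ge N^t$, we have $R\le N^t$. By construction, $W_{\mathcal O}(M)$ is at least the second term of $F(R,M)$ for every $M$.

It remains to treat the first term. If $R=1$, apply Lemma 11 with $R_M\ge1$. Otherwise $R=\rho(M_1)$ for some $M_1$, and (4) gives $R_{M_1}=\Omega(R)$. Lemma 11 then yields the first term for all $M\le M_1$.

At $M_1$ the cost equals the second term, so there the first term is at most a constant times the second. By (3), $R=O(R^*(M_1))$. Since $R^*$ is increasing, (3) shows that the first term is at most a constant times the second for all $M>M_1$ too. This proves $W_{\mathcal O}(M)=\Omega(F(R,M))$.

The bracket in (3) is at least 1, so the bound on $\mathrm{opt}(M)$ is tight. ∎

**Proof of Corollary 3.** If $R_M\ge M^\delta$, Lemma 11 gives $W_{\mathcal O}(M_0)=\Omega(M^\delta q^t)$, while $\mathrm{opt}(M_0)=O(q^t)$. Otherwise, (4) and Theorem 2(a) give
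$$W_{\mathcal O}(M)/\mathrm{opt}(M)=\Omega\Big(M^{(\gamma-1)\left(\gamma'/\gamma-1-\delta/(1-\eta)\right)}\Big)=\Omega(M^\delta).$$

In the dense case, Theorem 2 and (3) show that the best common factor has the order of
$$\min_R\ \max\Big\{\frac{R}{R^*(M_1)},\Big(\frac{R^*(M_2)}{R}\Big)^{\gamma-1}\Big\}=\Big(\frac{R^*(M_2)}{R^*(M_1)}\Big)^{1-1/\gamma}=\Big(\frac{M_2}{M_1}\Big)^\delta .\qquad∎$$

## 5 The Costs of Some Rectangular Algorithms with Recomputation

We take the base cases from [1, Appendix A], with dependencies given by the nonzero coefficients. Table 1 summarizes the results.

| Algorithm | $e$ without recomputation | $e$ with recomputation | Sharp exponent of $R$ |
|---|---|---|---|
| Hopcroft–Kerr $\langle3,2,3\rangle=15$ | $0.232$ | at least $0.285$ | $3.86$ |
| The same in generic bases | $0.232$ | $0.285$ | $0.232$ |
| Hopcroft–Kerr $\langle3,3,2\rangle$, $\langle2,3,3\rangle$ | $0.232$ | $0.232$ | no gain |
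| Bini $\langle6,4,6\rangle=100$ | $0.285$ | at least $0.321$ | $2.80$ |

*Table 1. Rounded exponents $e$ for which the optimal cost is $q^t/M^e$, when $M$ is at most the size of the second largest matrix. The last column is $(\gamma-1)/(1-\eta)$, the power of $R$ in Theorem 1(a).*

### 5.1 The Hopcroft–Kerr algorithm

In the $\langle3,2,3\rangle$ algorithm [10], the extremal set $Y$ is a principal $2\times2$ block of the output, which depends on 7 of the 15 products. Thus
$$\frac1{1-\eta}=\frac{\log(9/4)}{\log(21/20)}\approx16.6 .$$
For $R$ up to a small power of $M$, a factor $O(R)$ in arithmetic buys a factor of about $R^{3.86}$ in communication, and no larger power is possible. Corollary 3 applies with $\delta>0.01$.

In the other two variants, the same coefficient matrix encodes the $3\times3$ input, and this encoding graph is spread. Their cost is $\Theta(15^t/M^{\log_915-1})$ for $M\le9^t$, with or without recomputation. This also removes the polylogarithmic gap left for them in [1].

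### 5.2 Bini's algorithm

As in [1], we consider the CDAG of the approximate algorithm [5]. Take the tensor product of the $\langle3,2,2\rangle$ and $\langle2,2,3\rangle$ variants whose decoding graphs are connected. This is an output-heavy base case $\langle6,4,6\rangle=100$ with $\eta=\log_65$. Theorem 1, Theorem 2(a) and the first part of Corollary 3 all apply.

## 6 Discussion and Open Problems

Without recomputation, connectivity of the decoding graph fixes the communication exponent of an output-heavy algorithm [1]. With recomputation, the quantitative vertex expansion of that graph matters. Two algorithms that differ only by a change of bases can trade arithmetic for communication at very different rates, as the first two rows of Table 1 show.

### 6.1 Limitations of the bounds

For sparse output-heavy base cases, we match the lower bound only up to $\varepsilon$ in the exponent, and only for $\Lambda\le M^\theta$. We do not determine their optimal exponent under unlimited recomputation. Our upper bounds need the output to be strictly largest, so they do not cover Bini's $\langle3,2,2\rangle$ algorithm itself. We do not claim that being spread is necessary in Theorem 4. All bounds concern a fixed CDAG, and we have not optimized constants.

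### 6.2 Parallel case

The batches of Section 4.2 are independent once their inputs are replicated. It would be interesting to know whether $\eta$ also governs the tradeoff between redundant work and bandwidth on distributed-memory machines.

## Appendix A. Details for the Two Algorithms

### A.1 The Hopcroft–Kerr algorithm

Index the outputs of the $\langle3,2,3\rangle$ algorithm by positions $ij$ of a $3\times3$ array. The 15 columns of its decoding matrix have the following supports:

- six singletons $\{ij\}$ with $i\ne j$;
- three pairs $\{ij,ji\}$ with $i\neq j$;
- six triples $\{ii,ij,ki\}$ with $i,j,k$ distinct.

We verify the following table.

| $\lvert Y\rvert$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\lvert\Gamma(Y)\rvert\ge$ | 2 | 4 | 6 | 7 | 9 | 11 | 12 | 14 |
| $\lvert\Delta(Y)\rvert\le$ | 1 | 3 | 4 | 6 | 8 | 9 | 11 | 13 |
| Triples inside $Y$, at most | 0 | 0 | 1 | 1 | 2 | 3 | 3 | 4 |
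| $75\,P(\Delta(Y))\le$ | 1 | 3 | 13 | 16 | 28 | 39 | 41 | 53 |
| $75(\lvert Y\rvert/9)^{\log_23}>$ | 2.3 | 6.9 | 13.1 | 20.7 | 29.5 | 39.4 | 50.3 | 62.2 |

*The decoding graph.* Suppose $Y$ contains $d$ diagonal positions and $f$ of the pairs. It meets $2(|Y|-d)-f$ singletons and pairs, and at least $2d$ triples. So $|\Gamma(Y)|\ge2|Y|-f$. If $f=1$, the pair alone meets 7 supports. If $f\ge2$, then $Y$ meets all six triples, so $|\Gamma(Y)|\ge12$, and $|\Gamma(Y)|\ge14$ when $|Y|=8$. This proves the first row.

Among its entries, the ratio defining $\eta$ is largest at $|Y|=4$. The value 7 is attained by $Y=\{11,12,21,22\}$. Hence $\eta=\log(15/7)/\log(9/4)$.

*The encoding graphs of the other variants.* These have the same supports, so $\Delta(Y)$ is the complement of $\Gamma$ of the complement of $Y$. This gives the second row and shows that $\beta=\log_23$ is admissible.

The triples form two families of three, according to the cyclic orientation of $(i,j,k)$. The two families use disjoint off-diagonal positions. One, two or three triples of a family occupy respectively $2,3,3$ off-diagonal and $1,2,3$ diagonal positions. So two, three, four or five triples occupy at least $5,6,8,9$ positions, which gives the third row.

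Let $P$ be $11/75$ on each triple and $1/75$ on each other column. Then $75P(\Delta(Y))$ equals $|\Delta(Y)|$ plus ten times the number of triples inside $Y$. This gives the fourth row, once we note that a triple contains two singletons and no pair. Comparing with the last row proves (2). The entropy of $P$ is
$$0.12\ln75+0.88\ln(75/11)>2.207>\ln9,$$
so the graph is spread.

*The hypothesis of Corollary 3.* In the encoding of $A$ for $\langle3,2,3\rangle$, only products $1,3,7,12$ depend on a single input. These inputs are $a_{12},a_{21},a_{31},a_{32}$, which are distinct.

### A.2 Bini's algorithm

In both factors, the six outputs depend on the following sets of products:
$$\{1,2,3,4\},\quad\{3,5\},\quad\{4,6,9\},\quad\{1,5,10\},\quad\{7,9\},\quad\{6,7,8,10\}.$$
The smallest unions of one, two, three, four and five of these sets have sizes $2,4,6,8,9$. The ratio defining $\eta$ is largest for a single output, where it equals $\log_65$. Lemma 7 with $g(v)=v^{\log_65}$ shows that (1) holds with this exponent for the tensor product. Equality holds there for an output that is extremal in both factors.

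In the encoding graphs of each factor, the outputs that depend on a single input depend on distinct inputs. This property passes to tensor products, so Corollary 3 applies.
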